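# Exact Recovery of Nondegenerate Polyhedral Objects from Finitely Many Projections by Potts Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealing and continuation algorithms for few-view tomography search for the ground state of a Potts energy. We ask whether that ground state is the true object when the object has edges, corners, and junctions, where rounding lowers the energy at first order. We work in the continuum, with a finite set of labels and an isotropic energy. In every dimension, we prove that a polyhedral object is the unique minimizer among all labelings with the same projections, for every sufficiently dense finite set of cone-beam or parallel-beam views. The object must be nondegenerate: no interface may run flat through a singular point with a constant jump. Ellipsoidal interfaces that avoid each other and the planes of the faces are also allowed, provided that enough views are aligned. The result comes with a stability estimate and holds for all strictly subadditive potentials. The number of views depends on the object and is not explicit.

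**Key words.** Potts model, few-view tomography, exact recovery, nonconvex optimization, continuation, inverse problems

**AMS subject classifications.** 44A12, 49Q20, 49N45, 90C26, 94A08

## 1. Introduction.

### 1.1. Background.

Robini and Magnin [17] use stochastic continuation to minimize a Potts energy, that is, a penalty on the number of discontinuities. From six cone-beam projections they recover, almost perfectly, a sphere inside an octahedron inside a cube. Their theory shows that the algorithm converges to a global minimum, but it does not identify this minimum. The question is a real one. Finitely many projections always have an infinite-dimensional null space [19], and [17] reports a state far from the object whose energy is only 0.24% higher.

Similar experiments are well known for total variation (TV) [3] and for the Potts model [20]. The theory that we know of falls into three groups.

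- Compressed sensing gives recovery from a number of random angles proportional to the wavelet sparsity, up to logarithms [1]. For an object with edges, this number grows with the resolution.
- Geometric tomography gives uniqueness within a class of shapes, such as convex bodies or polygons [10, 15], or for special binary objects among all measurable sets [9, 13]. It does not compare a multilabel object with arbitrary labelings.
- Continuum results for TV mostly assume a source condition [6], and the usual one rules out corners [4]. Holler and Wirth [12] avoid this obstacle for axis-parallel edges, with anisotropic TV and Fourier data.

Corners are difficult for a simple reason. Rounding an edge at scale $r$ saves an area of order $r$ per unit length, but moves a volume of order only $r^2$. No bounded Lagrange multiplier can offset this gain.

### 1.2. Contributions of this paper.

We prove that finitely many views nevertheless make a nondegenerate polyhedral object the unique ground state (Theorem 2.1). The competitors are arbitrary labelings of finite energy, and no resolution enters the statement. To our knowledge, this is the first exact recovery theorem for Potts tomography that allows corners and junctions.

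The main step shows that the projections *pin* the singular set. A defect of size $r$ on an edge must be compensated in many views. The rays through the defect may cross other faces, but a slowly varying displacement of those faces is nearly invisible at scale $r$. The compensation therefore costs area. Since the edges have codimension two, one piece of area can serve only a small fraction of the views, and the total cost exceeds the gain.

Several tools are borrowed. Our measure of excess area follows paired calibrations [14] and their local form [8]. The test functions come from local tomography [7], the directional averaging in a Hardy inequality is due to Davies [5], and the sign certificate for ellipsoids is in the spirit of [9, 13].

### 1.3. Outline.

Section 2 states the main result. Section 3 derives it from four estimates, which are proved in Appendices A–C. Section 4 gives examples, including the test object of [17], and section 5 concludes.

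## 2. Exact recovery by Potts minimization.

### 2.1. Foundations: Energies and projections.

Let $d\geqslant2$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $D$ be a concentric open ball of radius less than 1. Fix a finite set of labels $\Lambda\subset\mathbb R$ containing 0. The state space $\mathcal X$ consists of the $\Lambda$-valued functions of bounded variation on $\mathbb R^d$ that vanish outside $D$. We use the standard facts on such functions found in [2].

Let $\phi:\mathbb R_+\to\mathbb R_+$ vanish only at 0 and be *strictly subadditive on $\Lambda$*:

$$\phi(|a-c|)<\phi(|a-b|)+\phi(|b-c|)\qquad\text{for all distinct }a,b,c\in\Lambda. \tag{2.1}$$

For $f\in\mathcal X$ with jump set $J_f$ and traces $f^\pm$, let $\mu_f$ be the area measure on $J_f$ weighted by $\phi(|f^+-f^-|)$. The energy is

$$\Phi(f)=\mu_f(\mathbb R^d).$$

The Potts energy corresponds to $\phi(t)=1$ for $t>0$.

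A *view* is a point $a\in\mathbb S$. Its *rays* are the lines through $a$ in the cone-beam geometry, and the lines with direction $a$ in the parallel-beam geometry. A finite set $A$ of views is *$\varepsilon$-dense* if every point of $\mathbb S$ is within $\varepsilon$ of $A\cap\mathbb S$. We denote by $\mathcal H_Af$ the integrals of $f$ along the rays of these views, and by $\|\mathcal H_Af\|_\infty$ the essential supremum of their absolute values.

Curved interfaces require *aligned* views. In the cone-beam geometry, we fix a line $\ell$ disjoint from $\overline D$, and aligned views are distinct additional sources on $\ell$. In the parallel-beam geometry, we fix a two-dimensional subspace $\ell$, and aligned views are pairwise nonparallel directions in $\ell$.

### 2.2. Admissible objects.

Let $f^\star\in\mathcal X$ be nonzero, and suppose that the support $\Gamma$ of $\mu_{f^\star}$ lies in $D$. Our first assumption is as follows.

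**(A1)** $\Gamma$ consists of a *flat part*, contained in a finite family $\mathcal P$ of hyperplanes, and of finitely many ellipsoids, which meet neither each other nor these hyperplanes.

The object is *polyhedral* if there are no ellipsoids. Its *singular set* $\Sigma$ consists of the points of the flat part near which $\Gamma$ does not coincide with a hyperplane. This closed set lies in finitely many affine subspaces of dimension $d-2$, which we call *edge flats*. The connected components of $\Gamma\setminus\Sigma$ are the *faces*. Our second assumption is nondegeneracy.

**(A2)** If $x\in\Sigma$ and $P$ is a hyperplane through $x$, there is no neighborhood of $x$ in $P$ on which the signed jump of $f^\star$ across $P$ is almost everywhere equal to one nonzero constant.

### 2.3. Main result.

**Theorem 2.1.** *Assume (2.1), (A1), and (A2), and consider either geometry.*

(i) *If $f^\star$ is polyhedral, there exist $\varepsilon,C>0$ such that, for every $\varepsilon$-dense set $A$ and every $f\in\mathcal X$,*

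$$\Phi(f)+C\,\|\mathcal H_A(f-f^\star)\|_\infty\ \geqslant\ \Phi(f^\star)+C^{-1}\|f-f^\star\|_{L^1}^2. \tag{2.2}$$

(ii) *In general, given $\ell$, there exist $\varepsilon>0$ and $N$ with the following property. If $A$ is $\varepsilon$-dense and contains $N$ aligned views, then (2.2) holds with $\|\mathcal H_A(f-f^\star)\|_\infty$ replaced by its square root, and with $C$ also depending on the aligned views.*

*In both cases, $f^\star$ is the unique minimizer of $\Phi$ on $\{f\in\mathcal X\mid\mathcal H_Af=\mathcal H_Af^\star\}$.*

*Proof.* The proof is given in section 3. ∎

*Remark 1.* The theorem controls approximate minimizers, which are what annealing produces. Suppose that the data have uniform error at most $\varsigma$, that $f$ fits them within $\varsigma$, and that $\Phi(f)\leqslant\Phi(f^\star)+\varsigma'$. In case (i), $\|f-f^\star\|_{L^1}=O(\sqrt{\varsigma+\varsigma'})$.

*Remark 2.* Condition (2.1) holds for $t/(1+t)$ and for $t^p$ with $0<p<1$. It also holds for the continuation potentials $t^2/(t^2+\Delta^2)$ of [17] once $\Delta$ is smaller than the label spacing, since their nonzero values on $|\Lambda-\Lambda|$ then lie in $(1/2,1)$.

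## 3. Proof of Theorem 2.1.

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $f^\star,\phi,\Lambda,D$, and $\ell$. Given $f\in\mathcal X$, we write

$$u=f-f^\star,\qquad Z=\{u\neq0\},\qquad\mu=\mu_f,\qquad\kappa=\|\mathcal H_Au\|_\infty .$$

### 3.1. The excess.

Let $\rho=\operatorname{dist}(\cdot,\Sigma)$, with $\rho=1$ if $\Sigma=\emptyset$, and let $|t|=\operatorname{dist}(\cdot,\Gamma)$. The closures of distinct faces $F,F'$ meet only in $\Sigma$, and those of flat faces are finite unions of polytopes. By Hoffman's error bound [11], $\operatorname{dist}(\cdot,F)+\operatorname{dist}(\cdot,F')\geqslant c\rho$ near $\overline D$.

Hence, for a small fixed $\eta>0$, the set $U=\{|t|<8\eta\rho\}$ lies in $D$ and is a disjoint union of open neighborhoods $U_F$ of the faces. On $U_F$ we let $t$ be the signed distance to $F$, which is smooth, and we put $\nu=\nabla t$. There $f^\star=c_F^\pm$ when $\pm t>0$. Define on $U_F$

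$$g=\tfrac12\bigl(\phi(|f-c_F^-|)-\phi(|f-c_F^+|)\bigr),$$

and define $g^\star$ in the same way from $f^\star$. Condition (2.1) has the following consequences.

- We have $Dg=n\mu$ with $|n|\leqslant1$. At a jump between $c_F^-$ and $c_F^+$, $n$ is a unit normal to $J_f$. At every other jump, $|n|\leqslant1-c$.
- We have $t(g-g^\star)\leqslant0$, and $|g-g^\star|\geqslant c$ on $Z\cap U$.

Let $\zeta$ be a smooth function of $|t|/\rho$ with values in $[0,1]$, equal to 1 for $|t|\leqslant\eta\rho$ and to 0 for $|t|\geqslant2\eta\rho$. We define two finite positive measures, the *excess* and the *augmented excess*:

$$\mathcal E=(1-\zeta\,n\cdot\nu)\,\mu,\qquad\mathcal M=\mathcal E+\frac{t^2}{\rho^2}\,\mu+\mathbb 1_Z\frac{|t|}{\rho^2}\,dx .$$

Their total masses are denoted by $E$ and $M$. Since $1-\zeta n\cdot\nu\geqslant\min\{1,1-n\cdot\nu\}$, we have on $U$

$$|n-\nu|^2\mu\leqslant4\mathcal E,\qquad\text{and}\qquad|X\cdot Df|\leqslant C|X|\,|n-\nu|\,\mu\quad\text{if }X\perp\nu. \tag{3.1}$$

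If $e$ is a unit vector with $e\cdot\nu\geqslant\alpha>0$, then $e\cdot n\geqslant\alpha/2-|n-\nu|^2/(2\alpha)$. Therefore

$$\mu\leqslant2\alpha^{-1}\,e\cdot Dg+4\alpha^{-2}\mathcal E. \tag{3.2}$$

The possible gain in energy is measured by

$$I=\int_{Z\cap\{|t|\geqslant\eta\rho\}}\frac{dx}{\rho},\qquad V=\sum_{F\text{ an ellipsoid}}|Z\cap U_F|.$$

**Proposition 3.1.** *For every $f\in\mathcal X$,*

$$\Phi(f)-\Phi(f^\star)\geqslant E-C(I+V),\qquad M\leqslant C(E+I+V),\qquad|Z|^2\leqslant CM .$$

### 3.2. Pinning the singular set.

Let $\delta>0$ and assume that $|Z|\leqslant\delta$. For $x\in\Sigma$, put

$$r(x)=\max\{r\geqslant0\mid|Z\cap B(x,r)|\geqslant\delta r^d\}\leqslant(|Z|/\delta)^{1/d}.$$

By Vitali's lemma, there are disjoint balls $B(x_i,r_i)$, with $r_i=r(x_i)>0$, whose fivefold enlargements cover all the balls $B(x,r(x))$. Set $\mathcal R=\sum_ir_i^{d-1}$.

**Proposition 3.2.** *If $\delta$ is small enough, then $I\leqslant C\mathcal R+C\delta^{1/d}E$, with $C$ independent of $\delta$.*

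The projections have not been used so far. They enter through the next two estimates, the first of which is the core of the paper.

**Proposition 3.3.** *Given $\delta,\tau>0$, there exist $\varepsilon,\gamma,C'>0$ such that, if $A$ is $\varepsilon$-dense and $|Z|\leqslant\gamma$, then $\mathcal R\leqslant\tau M+C'\kappa$.*

**Proposition 3.4.** *Given $\tau>0$, there exist $N$ and $\gamma>0$ such that, if $A$ contains $N$ aligned views and $|Z|\leqslant\gamma$, then $V\leqslant\tau M+C'\sqrt\kappa$, where $C'$ depends on $\tau$ and on these views.*

### 3.3. Completion of the proof.

Let $\kappa'=\kappa$ in case (i), where $V=0$, and let $\kappa'=\sqrt\kappa$ in case (ii). Proposition 3.1 gives $\Phi(f)-\Phi(f^\star)\geqslant cM-C(I+V)$. Choose $\delta$ and then $\tau$ small enough. If $|Z|\leqslant\gamma$ and $\kappa\leqslant1$, Propositions 3.2–3.4 yield

$$\Phi(f)-\Phi(f^\star)\geqslant\tfrac c2M-C'\kappa'\geqslant c'\|u\|_{L^1}^2-C'\kappa'.$$

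After enlarging $C$, inequality (2.2) is trivial if $\Phi(f)>\Phi(f^\star)+1$ or if $\kappa$ exceeds a fixed $\kappa_0>0$. It remains to see that $|Z|\leqslant\gamma$ in all other cases, when $\varepsilon$ and $\kappa_0$ are small.

If not, there is a sequence of counterexamples with $\varepsilon\to0$, $\kappa\to0$, and bounded energy. By BV compactness, a subsequence of the differences $u$ converges in $L^1$ to a nonzero function. Testing the projections against continuous functions shows that the limit has zero projections in every view of $\mathbb S$. This contradicts the injectivity of the X-ray transform [16]. ∎

## 4. Examples.

### 4.1. Nested solids.

Assumption (A2) holds whenever no point of $\Sigma$ is interior to a flat $(d-1)$-dimensional piece of $\Gamma$. This is the case for convex polytopes with disjoint boundaries. Theorem 2.1(ii) therefore applies to the test object of [17], a sphere inside an octahedron inside a cube, when the three boundaries do not touch.

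### 4.2. Junctions.

Assumption (A2) also holds at a T-junction of three materials, because the two halves of the straight interface carry different jumps. It fails when a vertex touches the interior of a face, or when two polytopes overlap and their densities add.

As a complement, we check that the theorem covers objects for which the usual convex relaxation is not exact.

**Proposition 4.1.** *Let $c_0<c_1<c_2$ and $0<\varphi_0<\pi/2$. Suppose that, in orthonormal coordinates near some point, $f^\star$ equals $c_2$, $c_1$, and $c_0$ when $\arg(x_1+ix_2)$ lies in $(0,\varphi_0)$, $(\varphi_0,\pi)$, and $(\pi,2\pi)$, respectively. Then, for every $m$ and almost every choice of $m$ parallel-beam views, some real-valued function supported in $D$ has the same projections as $f^\star$ and smaller total variation.*

*Proof.* The proof is given in Appendix D. ∎

A convex polytope cut obliquely into two materials, both denser than the background, provides an example. Potts minimization recovers it from finitely many views, whereas TV minimization fails for almost every finite set of parallel-beam views.

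## 5. Conclusion.

For nondegenerate polyhedral objects, finitely many projections make the true object the unique ground state of the isotropic Potts energy, and they force all approximate minimizers to be close to it. This supports the optimization target of [17].

Our result does not show that six views suffice, since $\varepsilon$ comes from a compactness argument. It does not cover the anisotropic 26-neighbor discretization used in [17], and it gives no bound on the running time of an algorithm. We also leave open degenerate junctions and curved faces that meet along edges.

## Appendix A. Proofs of Propositions 3.1 and 3.2.

We repeatedly integrate by parts against bounded vector fields whose relevant derivatives are $O(1/\rho)$ off $\Sigma$. This is justified by cutting off near $\Sigma$, since $\Sigma$ has zero area and

$$|\{\rho<s\}|=O(s^2),\qquad\int_{B(x,s)}\frac{dy}{\rho}\leqslant Cs^{d-1}\quad(s\leqslant5). \tag{A.1}$$

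*Proof of Proposition 3.1.* We have $\Phi(f)-E=\int\zeta\nu\cdot Dg$ and $\Phi(f^\star)=\int\zeta\nu\cdot Dg^\star$. The difference is at most $C\int_Z|\operatorname{div}(\zeta\nu)|$ in absolute value. Since $\operatorname{div}\nu=0$ near flat faces and $|\nabla\zeta|\leqslant C/\rho$, this is at most $C(I+V)$. The first inequality follows.

Put $M_1=\int(t/\rho)^2d\mu$ and $M_2=\int_Z|t|\rho^{-2}dx$. The same computation with the field $(t/\rho)^2\zeta\nu$, which vanishes on the faces, gives

$$M_1\leqslant C(E+M_2).$$

Let $F\subset P$ be a flat face. Put $w=\zeta|t||g-g^\star|=-\zeta t(g-g^\star)$ on $U_F$, and $w=0$ elsewhere. For a unit vector $e$ parallel to $P$ and $y\in F$, let $\rho_e(y)$ be the distance from $y$ to $P\setminus F$ in the direction $e$. Extend $\rho_e$ to $U_F$ by orthogonal projection. Then $\partial_e(1/\rho_e)=1/\rho_e^2$ and $\rho_e\geqslant\rho/2$.

For fixed $t\neq0$, $w$ vanishes near the boundary of $F$. Integration by parts along lines, followed by (3.1), gives

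$$\int\frac{w}{\rho_e^2}\,dx\leqslant\int\frac{|\partial_ew|}{\rho_e}\leqslant CI+C\int_{U_F}\frac{|t|}{\rho}|n-\nu|\,d\mu\leqslant CI+C\sqrt{EM_1}.$$

We claim that the average of $\rho_e^{-2}$ over $e$ is at least $c\rho^{-2}$. By Hoffman's bound, each $y\in F$ is within $C\rho(y)$ of a point $x\in\overline F\cap\Sigma$. By (A2), $x$ lies in the closure of a facet of the arrangement $\mathcal P$, contained in $P$, on which the jump differs from that on $F$. This facet is disjoint from $F$ and fills a fixed fraction of $P\cap B(x,\rho(y))$. Hence $\rho_e(y)\leqslant C\rho(y)$ for a fixed fraction of the directions, which proves the claim.

Summing over the flat faces, and bounding the rest of $M_2$ by $C(I+V)$, we obtain $M_2\leqslant C(I+V)+C\sqrt{EM_1}$. Together with the bound on $M_1$, this proves the second inequality.

Finally, $|\{|t|<s\}\cap D|\leqslant Cs$ implies $|Z|^2\leqslant C\int_Z|t|\leqslant CM$. ∎

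*Proof of Proposition 3.2.* By (A.1), the balls $B(x_i,5r_i)$ contribute at most $C\mathcal R$ to $I$. Let $Z'$ be the rest of $Z\cap\{|t|\geqslant\eta\rho\}$. For $y\in Z'$, the nearest point $x\in\Sigma$ satisfies $r(x)\leqslant\rho(y)$, so that

$$|Z\cap B(y,\rho(y))|\leqslant C\delta\rho(y)^d. \tag{A.2}$$

If $\Sigma=\emptyset$, this follows from $|Z|\leqslant\delta$. Put $s=\eta\rho(y)/4$. We distinguish two cases.

*Case 1.* If $|t(y)|\geqslant3\eta\rho(y)$, let $K=B(y,s)$ and $w=\mathbb 1_Z$. On $K$ we have $\mathcal E=\mu$, and hence $|Dw|\leqslant C\mathcal E$.

*Case 2.* Otherwise, $B(y,s)$ lies in some $U_F$, on one side of $F$. Let $w=|g-g^\star|$, and let $K$ be the part of this ball seen from $y$ within an angle $\pi/4$ of the direction toward $F$. By (3.2), $e\cdot Dw\geqslant-C\mathcal E$ on $K$ for all directions $e$ in this cone.

In both cases, we differentiate the mean of $w$ over $y+\lambda(K-y)$ with respect to $\lambda$ and integrate from 0 to 1. At every Lebesgue point $y$, this gives

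$$c\leqslant w(y)\leqslant\frac1{|K|}\int_Kw+C\int_{B(y,s)}|y-z|^{1-d}\,d\mathcal E(z).$$

By (A.2), the mean is at most $c/2$ when $\delta$ is small.

Now divide by $\rho(y)$, integrate over $Z'$, and exchange the integrals. For fixed $z$, the relevant points $y$ have $\rho(y)$ comparable to $\rho(z)$. By (A.2), they form a set of volume at most $C\delta\rho(z)^d$. The integral of $|y-z|^{1-d}$ over such a set is at most $C\delta^{1/d}\rho(z)$. Thus $\int_{Z'}dy/\rho\leqslant C\delta^{1/d}E$. ∎

## Appendix B. Proof of Proposition 3.3.

Suppose that the proposition is false. Then there are $1/k$-dense sets $A_k$ and functions $f_k\in\mathcal X$ such that

$$|Z|\to0,\qquad\mathcal R>\tau M+k\kappa. \tag{B.1}$$

We omit the index $k$ when possible. The radii $r_i$ tend to zero uniformly. Constants in this appendix may depend on $\delta$, $\tau$, and the sequence.

**Step 1: Choice of a ball.** The balls $B(x_i,r_i)$ are disjoint and centered on the edge flats. Therefore $\sum r_i^{d-2}\leqslant Cs^{d-2}$, where the sum is over the balls contained in any given ball of radius $s$. Applying Vitali's lemma to the enlarged balls gives the following fact.

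(V) For $L\geqslant1$, every subfamily $\mathcal I$ contains a subfamily $\mathcal I'$ such that the balls $B(x_i,Lr_i)$, $i\in\mathcal I'$, are disjoint and

$$\sum_{\mathcal I}r_i^{d-1}\leqslant CL^{d-2}\sum_{\mathcal I'}r_i^{d-1}.$$

Give the $i$th ball the weight $r_i^{d-1}/\mathcal R$. We discard three kinds of balls.

(a) The balls with $r_i\leqslant\sqrt k\,\kappa$ have total weight at most $C/\sqrt k$, by (B.1).

(b) Consider the balls with $\mathcal M(B(x_i,2^lr_i))>C_02^{l(d-3/2)}r_i^{d-1}$ for some integer $l\geqslant0$. By (V) and (B.1), their weight is at most $CC_0^{-1}\sum_l2^{-l/2}$. We choose $C_0$ to make this at most $1/4$.

(c) For $a\in\mathbb S$, let $\hat a$ be a measurably chosen nearest view in $A_k\cap\mathbb S$. Given $j\in\mathbb N^*$ and $R\geqslant j$, let $T_i(a)$ be the set of points of $\overline D\setminus B(x_i,Rr_i)$ whose ray in the view $\hat a$ meets $B(x_i,jr_i)$. Put

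$$\Theta_i=\int\mathcal M(T_i(a))\,da,$$

where we integrate only over those $a$ for which the ray of $\hat a$ through $x_i$ makes an angle at least $1/j$ with every hyperplane of $\mathcal P$.

Take a subfamily whose balls remain disjoint when enlarged by $L=Cj^2$, and fix $y$ and $a$. For large $k$, if $y\in T_i(a)$ and $a$ is counted in $\Theta_i$, then the ray through $y$ crosses each $P\in\mathcal P$ containing $x_i$ at a single point, which lies in $B(x_i,Lr_i)$. Hence this happens for at most $|\mathcal P|$ indices $i$.

If it happens at all, the ray passes within $jr_i$ of $x_i$ although $|y-x_i|\geqslant Rr_i$. It therefore makes an angle $O(j/R)$ with a hyperplane containing $y$ and an edge flat. For each $y$ we need only one such hyperplane per edge flat, so this confines $a$ to a set of measure $O(j/R+1/k)$. By Fubini's theorem, the subfamily satisfies

$$\sum_i\Theta_i\leqslant C(j/R+1/k)M.$$

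By (V) and (B.1), we can fix $R=R_j$ so that, for large $k$, the balls with $\Theta_i>r_i^{d-1}/j$ have weight at most $2^{-j-2}$.

We discard the balls in (c) for $j\leqslant j_k$, where $j_k\to\infty$ slowly enough. Some ball $B(x,r)=B(x^{(k)},r^{(k)})$ survives. It satisfies

$$\kappa=o(r),\qquad\mathcal M(B(x,Rr))\leqslant CR^{d-3/2}r^{d-1}\quad(R\geqslant1), \tag{B.2}$$

and, for each fixed $j$ and all large $k$,

$$\Theta\leqslant r^{d-1}/j\qquad\text{with }R=R_j. \tag{B.3}$$

**Step 2: Blow-up.** Pass to a subsequence such that $x\to x_0\in\Sigma$ and each ratio $\operatorname{dist}(x,P)/r$, $P\in\mathcal P$, either converges or tends to infinity. Let $x'$ be the projection of $x$ onto the intersection of the hyperplanes of the first kind. Then $|x-x'|=O(r)$.

On a ball about $x'$ of radius much larger than $r$, $f^\star$ is invariant under dilations centered at $x'$. In particular, $x'\in\Sigma$. Only finitely many such conical functions occur. Along a subsequence, $f^\star(x+r\,\cdot)$ therefore converges to a translate $f^\star_\infty$ of one of them, which satisfies (A2) at its apex.

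Testing $\mu=\mathcal E+\zeta\nu\cdot Dg$ against a cutoff function and using (A.1) gives

$$\mu(B(x,s))\leqslant\mathcal E(B(x,2s))+Cs^{d-1}.$$

By (B.2) and BV compactness, we may assume that $f(x+r\,\cdot)\to f_\infty$ in $L^1_{\rm loc}$. The bounded function $u_\infty=f_\infty-f^\star_\infty$ is nonzero, because $|Z\cap B(x,r)|=\delta r^d$.

Since $\rho\leqslant s$ on $B(x,s)$, splitting according to whether $|t|<\lambda s$ gives

$$|Z\cap B(x,s)|\leqslant C\lambda s^d+(s/\lambda)\,\mathcal M(B(x,s)).$$

With $s=Rr$ and $\lambda=R^{-1/4}$, we obtain

$$|\{u_\infty\neq0\}\cap B(0,R)|\leqslant CR^{d-1/4}. \tag{B.4}$$

**Step 3: The far part of a tube.** Let $\mathcal N\subset\mathbb S$ be the closed set of directions that are parallel to a hyperplane of $\mathcal P$, or whose line through $x_0$ is tangent to an ellipsoid. Fix $\psi\in C_c^\infty(\mathbb R^d)$ and a smooth even function $\omega\geqslant0$ on $\mathbb S$ whose support avoids $\mathcal N$. Constants may now depend on $\psi$ and $\omega$, but not on $j$ or $k$.

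Consider $a$ such that the ray of $a$ through $x_0$ has its direction in the support of $\omega$. Let $\theta$ be the direction of the ray of $\hat a$ through $x$. Use coordinates $(p,s)$, where $p\in\theta^\perp$ is the point at which a ray of $\hat a$ meets $x+\theta^\perp$, measured from $x$, and $s$ is arclength along that ray. Normalize $s$ so that the coordinate map sends $x$ to 0 with orthogonal differential. Put

$$X_\theta\psi(y)=\int\psi(y+s\theta)\,ds,\qquad v=\nabla_pX_\theta\psi,\qquad\text{so that}\quad\operatorname{div}v=X_\theta\Delta\psi .$$

By (B.2),

$$\iint u\,(\operatorname{div}v)(p/r)\,ds\,dp=O(\kappa r^{d-1})=o(r^d). \tag{B.5}$$

Let $\chi$ be a smooth cutoff equal to 1 on $B(0,1)$ and supported in $B(0,2)$, and put $b(y)=1-\chi((y-x)/(R_jr))$. Let $T$ be the part of $\overline D\setminus B(x,R_jr)$ where $|p|\leqslant C_\psi r$, with $C_\psi$ chosen so that $v(p/r)$ vanishes for larger $|p|$. For large $j$, $T$ lies in the tube of Step 1(c). We claim that, for $j$ large and then $k$ large,

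$$\Bigl|\iint u\,b\,(\operatorname{div}v)(p/r)\,ds\,dp\Bigr|\leqslant Cr\Bigl(\mathcal M(T)+\sqrt{r^{d-1}\mathcal M(T)}\Bigr). \tag{B.6}$$

Write $e=\partial_s$. By the choice of $\omega$, there are $\alpha>0$ and $\lambda\in(0,\eta)$ such that $|e\cdot\nu|\geqslant\alpha$ on $T'=T\cap\{|t|<2\lambda\rho\}$. The set $T'$ is semialgebraic of bounded complexity, so each ray meets it in a bounded number of intervals. On each interval, $t$ is monotone with slope at least $\alpha$, and the integral of $\partial_sg$ is bounded. Integrating (3.2) along the rays, with $e$ or $-e$, gives

$$\mu(T')\leqslant C\bigl(r^{d-1}+\mathcal M(T)\bigr).$$

For every $s_0>0$ we also have $|Z\cap T'|\leqslant Cs_0r^{d-1}+C\mathcal M(T)/s_0$. Hence

$$|Z\cap T'|\leqslant C\sqrt{r^{d-1}\mathcal M(T)}.$$

Let $\zeta_\lambda$ be defined like $\zeta$, with $\lambda$ in place of $\eta$, and set

$$Y_0=v(p/r)\cdot\partial_p,\qquad Y=Y_0-\zeta_\lambda\frac{Y_0\cdot\nu}{e\cdot\nu}\,e .$$

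The field $Y$ is bounded, and it is orthogonal to $\nu$ where $|t|\leqslant\lambda\rho$. Its divergence in the coordinates $(p,s)$ is $r^{-1}(\operatorname{div}v)(p/r)$ plus an error. This error is $O(1)$ on $T'$, plus a term $O(1/\rho)$ supported where $|t|\geqslant\lambda\rho$.

We integrate $u\operatorname{div}(bY)$ by parts and bound the resulting terms.

- Since $Y$ is tangent to the faces, $Y\cdot Df^\star=0$.
- Where $|t|\leqslant\lambda\rho$, (3.1) bounds the integral of $|Y\cdot Df|$ by $C\sqrt{\mu(T')\mathcal M(T)}$. Elsewhere, $\mu\leqslant C\mathcal M$.
- The error in the divergence contributes at most $C|Z\cap T'|+C\mathcal M(T)$, since $\mathbb 1_Z\,dx/\rho\leqslant C\mathcal M$ where $|t|\geqslant\lambda\rho$.
- On the part of $T$ where $\nabla b\neq0$, we have $\rho\leqslant2R_jr$ and $|t|\geqslant cR_jr$. Indeed, the tube is transversal to the hyperplanes within $O(r)$ of $x$, and the other interfaces are much farther away. Hence $\mathbb 1_Z|\nabla b|\,dx\leqslant C\mathcal M$ there.

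These bounds prove (B.6).

**Step 4: The spectrum of the limit.** Subtract (B.6) from (B.5) and divide by $r^d$. Average over $a$, with the bounded density that corresponds to $\omega(\theta)\,d\theta$ for the ray through $x_0$. Use (B.3) and Jensen's inequality, and let $k\to\infty$. The rescaled ray coordinates converge to orthonormal coordinates, so

$$\Bigl|\int u_\infty(y)\,\chi(y/R_j)\,\Psi(y)\,dy\Bigr|\leqslant Cj^{-1/2},\qquad\Psi=\int_{\mathbb S}\omega(\theta)\,X_\theta\Delta\psi\,d\theta .$$

The function $\Psi$ is the convolution of $\Delta\psi$ with $2\omega(y/|y|)|y|^{1-d}$. It is $O(|y|^{-d-1})$ at infinity, and hence integrable. Letting $j\to\infty$ gives $\int u_\infty\Psi=0$.

The same holds for all translates of $\Psi$, since $\psi$ is arbitrary. Wiener's theorem [18, Theorem 9.3] states that if an integrable function annihilates a bounded function by convolution, then its Fourier transform vanishes on the support of the transform of the latter. Here

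$$\widehat\Psi(\xi)=-2\pi|\xi|\,\widehat\psi(\xi)\int_{\mathbb S\cap\xi^\perp}\omega .$$

Varying $\psi$ and $\omega$, we see that every nonzero $\xi$ in the support of $\widehat{u_\infty}$ satisfies $\mathbb S\cap\xi^\perp\subset\mathcal N$. If $d=2$, the set $\mathcal N$ is finite. If $d\geqslant3$, it is cut out by finitely many hyperplanes and nondegenerate quadratic cones, and such cones contain no hyperplane. In both cases, $\widehat{u_\infty}$ is supported in finitely many distinct lines $\mathbb R\xi_1,\dots,\mathbb R\xi_q$.

For $e_l\perp\xi_l$, let $\nabla_l$ be the difference operator with step $e_l$. Its symbol vanishes on $\mathbb R\xi_l$. Since $\widehat{u_\infty}$ has finite order, some power of $\nabla_1\cdots\nabla_q$ annihilates $u_\infty$. Bounded polynomial sequences are constant, so each exponent can be reduced to one. Thus, for almost every $y$,

$$u_\infty(y)=\sum_{\emptyset\neq J\subset\{1,\dots,q\}}(-1)^{|J|+1}\,u_\infty\Bigl(y+\sum_{l\in J}e_l\Bigr). \tag{B.7}$$

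**Step 5: The limit vanishes.** Move the apex of $f^\star_\infty$ to the origin. By (A2), for each $l$ we can choose small balls $K_l,K_l'\subset\xi_l^\perp$ with the following properties. Near each ball, $f^\star_\infty$ is constant on each side of $\xi_l^\perp$. The corresponding jumps $\Delta_l,\Delta_l'$ satisfy $\Delta_l=0$ or $\Delta_l\neq\Delta_l'$.

Let $c^\pm$ be the two values near $K_l$, which may coincide. Consider the dilate by $R$ of a short cylinder over $K_l$, and in it the set $G=\{f_\infty\notin\{c^-,c^+\}\}$. By (B.4), $G$ has volume $o(R^d)$.

Its perimeter in the cylinder is $O(R^{d-3/2})$. Indeed, before passing to the limit, each jump of its indicator either satisfies $|t|\geqslant c\rho$, or lies in some $U_F$ and satisfies $|n|\leqslant1-c$. In both cases $\mu\leqslant C\mathcal M$, and we apply (B.2) and lower semicontinuity.

A segment of the cylinder parallel to $\xi_l$ that meets $G$ either lies in $G$ or contains a jump of $\mathbb 1_G$. The proportion of such segments therefore tends to zero. The same argument applies to $K_l'$.

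Now draw $y$ uniformly from any fixed ball, and draw $e_l\in RK_l$ and $e_l'\in RK_l'$ uniformly, all independently. As $R\to\infty$, the following statements hold with probability tending to one.

First, by the preceding paragraphs,

$$u_\infty(y+e_l)\in\{0,-\Delta_l\operatorname{sgn}(\xi_l\cdot y)\},\qquad u_\infty(y+e_l')\in\{0,-\Delta_l'\operatorname{sgn}(\xi_l\cdot y)\}. \tag{B.8}$$

Second, the terms of (B.7) with $|J|\geqslant2$ vanish. This follows from (B.4), because their arguments lie in a ball of radius $O(R)$ and have density $O(R^{-d})$. Consequently,

$$u_\infty(y)=\sum_lu_\infty(y+e_l),$$

and the same identity holds with any one $e_l$ replaced by $e_l'$.

Comparing these identities gives $u_\infty(y+e_l)=u_\infty(y+e_l')$. By (B.8) and the choice of the jumps, $u_\infty(y+e_l)=0$ for every $l$. Hence $u_\infty(y)=0$. Since the law of $y$ does not depend on $R$, we conclude that $u_\infty=0$ almost everywhere. This contradicts Step 2. ∎

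## Appendix C. Proof of Proposition 3.4.

Call a *slice* a half-plane bounded by $\ell$ in the cone-beam geometry, and a plane parallel to $\ell$ in the parallel-beam geometry. In the first case, let $h$ be the distance to $\ell$ and let $z$ be the coordinate along $\ell$. In the second case, put $h=1$.

**Moments.** The rays of the source $z_i\in\ell$ in a slice $\Pi$ are the half-lines $z=z_i+ph$. Integrating the data against $p^l$ gives, for almost every $\Pi$,

$$\int_\Pi u\,\Bigl(\frac{z-z_i}{h}\Bigr)^l\,\frac{dz\,dh}{h}=O(\kappa).$$

The powers $(z-z_i)^l$ for $l+1$ distinct sources span the polynomials in $z$ of degree at most $l$. Hence

$$\int_\Pi u\,Q/h=O(\kappa) \tag{C.1}$$

for every polynomial $Q$ in $(1/h,z/h)$ of degree less than $N$, uniformly for bounded coefficients. In the parallel-beam geometry, (C.1) holds for ordinary polynomials on $\Pi$ of degree less than $N$. This is because the $l$th powers of $l+1$ pairwise independent linear forms span the binary forms of degree $l$.

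**The certificate.** For each ellipsoid $F$, let $Q_F$ be a quadratic polynomial defining $F$, with the sign of $-(c_F^+-c_F^-)t$ on $U_F$. Then $Q_Fu\geqslant0$ wherever $f\in\{c_F^-,c_F^+\}$ in $U_F$. Let $L$ be the product of affine forms defining the hyperplanes of $\mathcal P$, and put

$$Q=L^6\sum_FQ_F\prod_{F'\neq F}Q_{F'}^2,\qquad q=Q/h^{\deg Q},$$

where $F$ and $F'$ range over the ellipsoids. Let $W$ be the $s_0$-neighborhood of the ellipsoids, for a small fixed $s_0$. On the component of $W$ around $F$, $q$ has the sign of $Q_F$ and $|q|\geqslant c|t|$. On $D\setminus W$, we have $|q|\leqslant Ct^6$.

Let $G$ be the union, over the ellipsoids, of the sets $U_F\cap\{f\notin\{c_F^-,c_F^+\}\}$. Let $\chi$ be a smooth cutoff equal to 1 on $W$ and supported in the union of these $U_F$. Define

$$w=\chi\mathbb 1_G+t^2\mathbb 1_Z .$$

Then $|Dw|(\mathbb R^d)\leqslant CM$. Indeed, jumps of $\mathbb 1_G$ satisfy $|n|\leqslant1-c$, we have $|t|\geqslant s_0$ where $\nabla\chi\neq0$, and $|D(t^2\mathbb 1_Z)|\leqslant Ct^2\mu+2|t|\mathbb 1_Z\,dx$.

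Given $K>1/s_0$, choose an odd polynomial $\pi_K$ whose ratio to $\tanh(K\,\cdot)$ lies in $[1/2,2]$ on the range of $q$ over $\overline D$. For $N$ large enough, (C.1) applies to $\pi_K(q)$.

**The estimate.** Put $Z_0=(Z\cap W\cap\{|t|<1/K\})\setminus G$. The product $u\,\pi_K(q)$ is nonnegative on $W\setminus G$, and it is at least $cK|t|$ on $Z_0$. On $G\cap W$ it is bounded, while $w\geqslant1$. On $Z\setminus W$, its absolute value is at most

$$C\min\{1,Kt^6\}\leqslant CK^{2/3}t^4\leqslant CK^{2/3}w^2 .$$

Thus (C.1) gives

$$\int_{Z_0\cap\Pi}|t|\leqslant CK^{-1/3}\|w\|_{L^2(\Pi)}^2+C'\kappa .$$

Each $Q_F$ has a definite quadratic part, so $\{|Q_F|<s\}$ has area at most $Cs$ in every plane. The left-hand side is therefore at least $c|Z_0\cap\Pi|^2$.

Take square roots, apply the planar Sobolev inequality $\|w\|_{L^2(\Pi)}\leqslant C|D(w|_\Pi)|(\Pi)$, and integrate over the slices. This yields

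$$|Z_0|\leqslant CK^{-1/6}M+C'\sqrt\kappa .$$

On the rest of the set measured by $V$, we have $w\geqslant K^{-2}$. By the Hölder and Sobolev inequalities in $\mathbb R^d$, its volume is at most $K^2\|w\|_{L^1}\leqslant CK^2|Z|^{1/d}M$. Choosing $K$ large and then $\gamma$ small proves the proposition. ∎

## Appendix D. Proof of Proposition 4.1.

First let $d=2$, and extend $f^\star$ conically from the junction. For compactly supported $w\in BV$, let $\mathcal D(w)$ be the one-sided derivative of TV at $f^\star$ in the direction $w$. It is sublinear, bounded by $\mathrm{TV}(w)$, and invariant under the scaling $w_\lambda=\lambda^{-1}w(\cdot/\lambda)$.

Let $G$ be the triangle with vertices $0$, $(\cos\varphi_0,\sin\varphi_0)$, and $(L,0)$. For large $L$, the side opposite the origin has length $L'<L$. The odd function $o=\mathbb 1_{-G}-\mathbb 1_G$ satisfies

$$\mathcal D(o)=(L'-L+1)+(L'-L-1)<0.$$

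Assume that no view is parallel to a side of $G$. The projections of $o$ are then odd and Lipschitz. Hence those of $O=\int_0^1o_\lambda\,d\lambda/\lambda\in L^1$ are Lipschitz on each half-line, and belong to $BV$.

Let $BV^k$ denote the compactly supported functions whose derivatives of order $k\geqslant1$ are measures. We claim that if a compactly supported distribution $O$ has projections in $BV^k$ along $m$ pairwise nonparallel directions, then some $v\in BV^k$ has the same projections.

To see this, let $v_1$ be the first projection multiplied by a smooth bump of integral one along its rays. Then $O-v_1=\partial_{a_1}O'$ with $O'$ compactly supported, and the other projections of $O'$ belong to $BV^{k+1}$. Induction on $m$ provides $v'\in BV^{k+1}$ for $O'$, and we take $v=v_1+\partial_{a_1}v'$.

With such a $v\in BV$, the function

$$w=(O-v)-(O-v)_\epsilon=\int_\epsilon^1o_\lambda\,\frac{d\lambda}{\lambda}-v+v_\epsilon$$

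has zero projections. By convexity, $\mathcal D(w)\leqslant\mathcal D(o)\ln(1/\epsilon)+2\,\mathrm{TV}(v)$, which is negative for small $\epsilon$. Rescaling puts the support of $w$ as close to the junction as we wish. This settles the planar case.

For $d>2$, apply this construction to the projections $\bar a_i$ of the directions onto the $(x_1,x_2)$-plane. Successive integration along lines gives $w=\partial_{\bar a_1}\cdots\partial_{\bar a_m}\psi$ with $\psi$ compactly supported. All derivatives of $\psi$ along subsets of these directions belong to $BV$.

Let $\chi\geqslant0$ be a bump in the other variables, with small support and integral one. The function

$$\partial_{a_1}\cdots\partial_{a_m}\bigl(\lambda^m\psi_\lambda\otimes\chi\bigr)$$

has zero projections and differs from $w_\lambda\otimes\chi$ by $O(\lambda)$ in $BV$. The derivative of TV in this direction is at most $\mathcal D(w)+O(\lambda)$, which is negative for small $\lambda$. ∎
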